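# The Price of Unknown Types in Concurrent PAC RL

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner acting in many MDPs at once can pool data across identical tasks, but it must first find out which tasks are identical. We study this cost for MDPs with $S$ states, $A$ actions and diameter at most $D$, any two of which are identical or $\Gamma$ apart in $L_1$ at some state–action pair. Suppose that each MDP has at least $g$ copies, while the learner is promised only $h\le g$. Let

$$m=\frac1{\Gamma^2}+\frac{\sqrt S}{h\,\Gamma^2}+\frac{S^{2/3}}{h^{2/3}g^{1/3}\,\Gamma^{4/3}}.$$

We give an algorithm that groups the tasks in $\tilde O(DSA(m+D^2))$ time steps, for any number of distinct MDPs. Conversely, if the accuracy satisfies $\epsilon^2\le 1/(hDm)$ and certain size conditions hold, every PAC learner takes $\Omega(DSAm)$ non-$\epsilon$-optimal actions per task on some such instance. With no promise, a fixed discount factor and polylogarithmic diameter, our bounds determine the best possible speedup up to logarithms. It can pass through three regimes: linear in $g$, proportional to $g^{1/3}$, and constant.

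---

A tutor serving many students, or a store serving many customers, runs many reinforcement learning (RL) tasks side by side. Guo and Brunskill (2015) gave the first PAC analysis of this situation. Their algorithm, ClusterCMBIE, explores each task, clusters the tasks into types, and shares data within each type. They charge $\tilde O(\max\{\Gamma^{-2},SD^2\})$ samples per task and state–action pair for clustering, and conclude that the speedup is essentially linear. We ask how small this charge can be for any learner, including one that never forms clusters.

The answer depends both on how many copies a task has and on how many it is known to have. With no promise, each task can need $\sqrt S/\Gamma^2$ samples per pair even when all tasks are in fact identical. It follows that, for an $L_1$ gap, no learner that is PAC for all group sizes meets Guo and Brunskill's bound. On the other hand, clustering can itself be accelerated by concurrency. Copies that merely exist reduce one term of its cost by a cube root. Copies that are promised can reduce the cost linearly.

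Pazis and Parr (2016) sharpened the bounds for concurrent exploration, but not the cost of discovering types. For tasks that arrive in sequence, Brunskill and Li (2013) analyzed clustering followed by learning. In that setting Nguyen and Mehta (2023) proved an $\Omega(DSA/\Gamma^2)$ lower bound for a class of cluster-then-learn algorithms, while their algorithm draws order $S/\Gamma^2$ samples per pair. For concurrent tasks we close the corresponding gap of a factor $S$. Like them, we use hard instances in which the actions that reveal the type differ from those that earn reward.

Our exponents come from distribution testing (Paninski 2008; Bhattacharya and Valiant 2015; Diakonikolas and Kane 2016). The closest work is by Kumar, Pote and Scarlett (2026), who cluster distributions into a constant number of groups. Their cost of finding one of $h$ unusual distributions among $g$, divided by $g$, gives the last two terms of $m$. Three things prevent a direct use of their method:

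1. They bound the total number of samples and may sample a representative heavily. Concurrent tasks advance in lockstep, so we must bound the load on every task.
2. We allow arbitrarily many types.
3. Two types need to be far apart at only one unknown pair. Elsewhere they may differ by any amount.

Our main new tool is a way for a task to sharpen its tests using its copies before it knows which tasks they are.

## Background

There are $K$ tasks. Each is an MDP on the same $S$ states and $A$ actions, with rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. At every time step the learner chooses an action in each task and sees all the outcomes. A *type* is a maximal set of tasks with the same MDP. An instance is *$h$-admissible* if:

1. for any two types, the vectors $(T(\cdot|s,a),R(s,a))$ of transition probabilities and mean reward are at $L_1$ distance at least $\Gamma$ for some $(s,a)$, where $0<\Gamma\le1$;
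2. in each MDP, any state can be reached from any other in at most $D$ expected steps, where $D\ge1$;
3. every type has at least $h$ tasks.

The learner knows $\Gamma$, $D$ and $h$. It does not know the number of types or their sizes. The case $h=1$ is the model of Guo and Brunskill.

An action $a$ taken in state $s$ is a *mistake* if $Q^*(s,a)<V^*(s)-\epsilon$ in that task. A learner, possibly randomized, is *$h$-sound* if on every $h$-admissible instance it makes finitely many mistakes with probability at least $3/4$. Any PAC guarantee on this class implies soundness. Replacing $Q^*(s,a)$ by the value of the learner's own future behavior, given the history and the chosen action, only increases the number of mistakes. Our lower bound therefore covers that definition too.

Throughout, $\tilde O$ hides polylogarithmic factors in all parameters, and

$$\mu(u)=\frac{\sqrt S}{\Gamma^2}+\frac{S^{2/3}}{u^{1/3}\Gamma^{4/3}},\qquad m(g,h)=\frac1{\Gamma^2}+\frac{\mu(g/h)}{h}.$$

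The lemmas are proved in the appendix.

## A Lower Bound for Concurrent RL with Unknown Types

A sound learner must rule out that a few tasks differ from their apparent copies at a single pair. We build MDPs in which every way of checking this costs mistakes. We need the known lower bound for testing with unequal samples (Paninski 2008; Bhattacharya and Valiant 2015) in the following form.

**Lemma 1.** *There are absolute constants $c_1,\Gamma_0>0$ with the following property. Let $4$ divide $S$, let $\Gamma\le\Gamma_0$ and $u\ge1$, and put $n_0=c_1\mu(u)$. On $S/2$ symbols there are a random distribution $p^0$ and a random pair $(p^1,q^1)$, always satisfying $\|p^1-q^1\|_1\ge\Gamma$, such that these experiments are within total variation distance $1/10$:*

- *$\lfloor un_0\rfloor$ draws from $p^0$, followed by $\lfloor n_0\rfloor$ more from $p^0$;*
- *$\lfloor un_0\rfloor$ draws from $p^1$, followed by $\lfloor n_0\rfloor$ from $q^1$.*

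**Theorem 1.** *There are absolute constants $c,\Gamma_0>0$ with the following property. Let $S\ge400$ be a multiple of $4$, $A\ge5$, $D\ge4\log_2S$, $\Gamma\le\Gamma_0$ and $\epsilon\le1/8$. Let $h\le g$ and $K=Ng$ with $N\le2^S$. If $h>\sqrt S$, assume also that $N\ge SA$. For every $h$-sound learner there is a $g$-admissible instance on which, with probability at least $1/2$, it makes at least*

$$cKSA\left[\min\left\{D\,m(g,h),\ \frac1{h\epsilon^2}\right\}+\frac1{g\epsilon^2}\right]\tag{1}$$

*mistakes. If $h\le\sqrt S$, the instance has $N$ types of exactly $g$ tasks each.*

*Proof.* Let $\sigma=S/2$. There are *home* states $s\in\mathbb Z_\sigma$, and each has a *side* state $s'$. All tasks start at home state $0$. The actions at a home state $s$ are:

| Action | Reward | Next state |
|---|---|---|
| safe | $1/2$ | uniform home state |
| $A-4$ arms | Bernoulli$(1/2-2\epsilon)$ | uniform home state |
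| two moves | $0$ | $2s$ and $2s+1$ respectively |
| knock | $0$ | $s'$ with probability $2/D$, otherwise $s$ |

Let $X$ be the set of (home state, arm) pairs, so $SA/10\le|X|\le SA/2$. Actions at side states earn $0$ and lead to home states. For each $x=(s,a)\in X$, one action at $s'$ is the *probe* for $x$. We choose its next-state distribution below. The other four actions at each side state are deterministic, and their destinations form the *label* of the MDP. There are $\sigma^{4\sigma}\ge2^S$ labels. The diameter is at most $1+\lceil\log_2\sigma\rceil+D/2\le D$.

To *raise* $x$ means to change the mean of arm $x$ to $1/2+2\epsilon$. We raise at most one arm per MDP. Call a home action *costly* if it is not the safe action. We use two facts.

**(a)** *Every costly action other than a raised arm is a mistake.* Let $\bar V$ be the mean of $V^*$ over home states, and let $V_{\max}\ge1/(2(1-\gamma))$ be the largest value. At a home state, $V^*(s)\ge1/2+\gamma\bar V$, so an unraised arm loses at least $2\epsilon$. An action with zero reward has value at most $\gamma V_{\max}\le V_{\max}-1/2$. Hence $V_{\max}$ is attained by an arm or the safe action, and $V_{\max}\le V^*(s)+2\epsilon$. So moves and knocks lose at least $1/2-2\epsilon>\epsilon$.

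**(b)** *Almost surely, a task with a raised arm that takes finitely many costly actions makes infinitely many mistakes.* Eventually it plays only the safe action. It then returns infinitely often to the state of the raised arm, where that action loses at least $2\epsilon$.

Put $n_1=1/(5000\epsilon^2)$. The divergence between the two arm distributions is at most $86\epsilon^2$. By Pinsker's inequality, $\lfloor n_1\rfloor$ draws from them are within total variation distance $1/10$. We prove three bounds, and the largest gives (1).

*First bound.* Let $u=\lfloor g/h\rfloor$ and $n_0=c_1\mu(u)$. Form a random instance with $N$ types of $g$ tasks, distinct labels and no raised arm. Draw every probe distribution of every type independently from the law of $p^0$ in Lemma 1. Split each type into $u$ *blocks* of at least $h$ tasks. Let

$$F=10^{-4}Nu|X|\min\{Dn_0/2,\ n_1\}.$$

Suppose that the learner makes at most $F$ mistakes with probability at least $1/2$. By (a), it then takes at most $F$ costly actions. Every probe requires a successful knock. By Markov's inequality, with probability at least $0.99$ at most $200F/D$ of the first $F$ knocks succeed. So with probability at least $0.49$ there are finitely many costly actions, at most $Nu|X|n_0/100$ probes, and at most $Nu|X|n_1/100$ arm pulls.

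Choose a block $B$ and an index $x$ uniformly, and apply Markov's inequality three more times. For some fixed $B$ and $x$, the following event $E$ has probability at least $0.46$:

- $B$ takes finitely many costly actions;
- $B$ uses probe $x$ at most $n_0$ times, and its whole type uses it at most $un_0$ times;
- $B$ pulls arm $x$ at most $n_1$ times.

Now modify the random instance. Raise $x$ in $B$. Give probe $x$ the distribution $q^1$ in $B$ and $p^1$ in the rest of its former type. Every resulting instance is $h$-admissible.

In both random instances, read three kinds of outcome from lists drawn in advance: probe $x$ in $B$, probe $x$ in the rest of the original type, and the reward of arm $x$ in $B$. Whether $E$ occurs is determined by the first $\lfloor n_0\rfloor$, $\lfloor un_0\rfloor$ and $\lfloor n_1\rfloor$ entries of these lists, together with independent randomness that has the same law in both cases. So $E$ has probability at least $0.46-0.1-0.1>1/4$ after the modification. By (b), this contradicts soundness.

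Some unmodified instance therefore forces more than $F$ mistakes with probability at least $1/2$. Since $g/(2h)\le u\le g/h$,

$$F=\Omega\left(\frac{KSA}{h}\min\left\{D\mu(g/h),\ \epsilon^{-2}\right\}\right).\tag{2}$$

*Second bound.* Repeat the argument with whole types as blocks and all probes uniform. Modify only arm $x$, and omit the condition on probes from $E$. This gives $N|X|n_1/100=\Omega(KSA/(g\epsilon^2))$.

*Third bound.* If $h\le\sqrt S$ or $\epsilon^{-2}\le D/\Gamma^2$, then (2) already gives the first term of (1). Otherwise $N\ge SA$, and it suffices to prove $\Omega(KSAD/\Gamma^2)$.

Let $M_0$ have uniform probes and no raised arm. Obtain $M_x$ by raising $x$ and giving probe $x$ the probabilities $(1\pm\Gamma)/\sigma$ on even and odd home states. Assign $g$ tasks to each $M_x$. At least $K/2$ tasks remain. Give each of these *free* tasks an independent uniform $M_x$. The instance is $g$-admissible.

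Put $n_2=1/(100\Gamma^2)$ and $F'=\lfloor10^{-8}|X|D/\Gamma^2\rfloor$, which is positive for small $\Gamma_0$. Fix a free task and temporarily give it $M_0$. Consider the run up to its $F'$-th costly action, or the whole run if there is none. For an independent uniform $x$, Markov's inequality shows that with probability at least $0.97$ the task uses probe $x$ at most $n_2$ times and arm $x$ at most $100F'/|X|\le\min\{n_1,F'/2\}$ times.

Each probe outcome has divergence at most $\Gamma^2$. By Pinsker's inequality and the list argument, the same event has probability at least $0.77$ when the task has $M_x$. On that event, (a) and (b) give it at least $F'/2$ mistakes. By Markov's inequality, with probability at least $1/2$ this happens for at least half the free tasks. Averaging yields a fixed instance. □

We now compare this with Theorem 3 of Guo and Brunskill. For fixed $\gamma$, their bound per task is at most

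$$\tilde O\left(SAD\max\{\Gamma^{-2},SD^2\}+\frac{SA}{\epsilon}+\frac{S^2A}{g\epsilon^3}\right).$$

Take $A=5$, $D=4\log_2S$, $\Gamma=1/S$, $\epsilon=1/S^2$ and $K=g=S^5$. Their bound is $\tilde O(S^3)$, whereas Theorem 1 with $h=1$ gives $\Omega(S^{3.5})$. Thus no $1$-sound learner meets it. The step that fails in their proof is the extension of the $\Gamma^{-2}$ sample size from rewards to transition vectors. That step is valid if the gap lies in a single coordinate, but not for the $L_1$ gap given as the example in their assumption.

## Concurrent RL with Shared Testing

Our learner works in stages. A stage has a target size $g\ge h$. It identifies all types of at least that size and *releases* them to a learner for identical tasks.

Replace each reward $r$ by a Bernoulli$(r)$ bit. The outcome of a state–action pair $x$ in task $k$ then has a distribution $p_{k,x}$ on $2S$ symbols. Different types are at $L_1$ distance at least $\Gamma/2$ for some $x$. For a large constant $C_0$, set

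$$\ell=\left\lceil C_0\ln\frac{2KSAD}{\Gamma\delta}\right\rceil,\qquad\theta=\min\{1,\ell/h\},\qquad\rho=80\ell,\qquad\eta=\Gamma/100.$$

A *team* is a random set containing each task independently with probability $\theta$. "With high probability" (w.h.p.) means with failure probability $e^{-\Omega(\ell)}$. The number of such events that we use is polynomial in $K,S,A,\ell$. For large $C_0$, they all hold with probability at least $1-\delta$.

Two lemmas support the algorithm. The first collects samples. PAC-EXPLORE (Guo and Brunskill 2015) and GOSPRL (Tarbouriech et al. 2021) have additive costs quadratic in $S$, which would hide the rates we want. We instead combine delayed updates (Strehl et al. 2006) with a potential argument in the style of Koenig and Simmons (1993).

**Lemma 2.** *Give each pair of an unknown MDP of diameter at most $D$ a quota of visits, with total $L$. An agent can meet all quotas in $3DL+\tilde O(D^3SA)$ steps with probability at least $1-\delta$.*

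The second lemma concerns a single pair. The flattening method of Diakonikolas and Kane (2016) makes tests cheaper by discounting symbols that are frequent in a large sample. No task has such a sample, and we do not yet know whose samples may be pooled. We therefore pool from a task's nearest neighbors, obtain a better metric, and repeat. These neighbors need not be true copies, because the error they introduce shrinks geometrically.

**Lemma 3.** *Let tasks have distributions $p_k$ on $2S$ symbols, each shared by at least $h$ tasks, and let $g\ge h$. By drawing $\ell+1$ teams and taking $\tilde O(\mu(g/h))$ samples from each member, one can construct a pseudometric $d$ on distributions with the following properties.*

*(i) From $\tilde O(\mu(g/h))$ fresh samples of each of two distributions, one can compute an estimate $\hat d$ of their distance such that, w.h.p., $\hat d\le3d+2$ and $d\le3\hat d+2$.*

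*(ii) W.h.p., for every task $k$, if at least $g/8$ tasks $j$ have $d(p_k,p_j)\le\rho$, then all of them have $\|p_k-p_j\|_1\le\eta$.*

We also use the sparse cover theorem of Awerbuch and Peleg (1990). For any graph on at most $K$ vertices, it gives in polynomial time a family of vertex sets, which we call *cells*, with three properties. Every ball of radius $2$ lies in a cell. Any two vertices of a cell are at graph distance $O(\log 2K)$. Every vertex lies in $O(\log 2K)$ cells. We may take both bounds to be $\ell$.

---

**Algorithm 1** SHARED-TEST$(g)$. Every step uses fresh samples and randomness.

1. For each pair $x$, build a pseudometric $d_x$ by Lemma 3. Write $d_x(i,j)$ for $d_x(p_{i,x},p_{j,x})$.
2. Put each pair in a set $X_0$ independently with probability $\theta$. All tasks sample these pairs. Form a graph $G$ by joining $i$ and $j$ if $\hat d_x(i,j)\le2$ for all $x\in X_0$. Compute its cells, and keep those with at least $g$ tasks.
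3. For each pair $x$, draw a team of *inspectors*, who sample $x$. Two inspectors *agree* if $\hat d_x\le26\ell$, and each agrees with itself. In a kept cell $C$, an inspector raises an *alarm* if it agrees with at most half the inspectors of $x$ in $C$.
4. For each alarm, that inspector and $\ell$ independent uniform members of $C$ each take $O((S+\ell)/\eta^2)$ samples of $x$ and publish the empirical distribution.
5. Each task takes $O(\ell/\eta^2)$ samples of each pair $x$. For every two distributions $f,f'$ published for $x$, it estimates its own probability of the set $\{y:f_y>f'_y\}$. Delete an edge of $G$ if its endpoints differ by more than $2\eta$ on any such estimate.
6. For each task whose radius-$2$ ball in the original $G$ lies in a kept cell, release the set consisting of that task and its remaining neighbors.

---

Step 5 uses Scheffé sets (Devroye and Lugosi 2001). Step 2 ensures that the expensive estimates of Step 4 are rarely needed.

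**Theorem 2.** *On an $h$-admissible instance, w.h.p., SHARED-TEST$(g)$ releases only types, releases every type with at least $g$ tasks, and requests $\tilde O(SA\,m(g,h))$ samples from each task.*

*Proof.* W.h.p., all estimates $\hat d_x$ satisfy Lemma 3(i), all published distributions are within $\eta$ in $L_1$, and all estimates in Step 5 are within $\eta$. Every type also has an inspector for every pair, since $(1-\theta)^h\le e^{-\ell}$.

Each type is a clique of $G$. Adjacent tasks have $d_x\le8$ on $X_0$, so two tasks of one cell have $d_x\le8\ell$ on $X_0$. The set $X_0$ is independent of the pseudometrics, and it misses a fixed set of $h$ pairs with probability at most $e^{-\ell}$. So, w.h.p.,

$$\#\{x:d_x(i,j)>8\ell\}<h\quad\text{whenever $i$ and $j$ share a cell.}\tag{3}$$

For a kept cell $C$ and $i\in C$, define

$$\mathrm{Far}_x(i)=\{j\in C:d_x(i,j)>8\ell\},\qquad\mathrm{Near}_x(i)=\{j\in C:d_x(i,j)\le\rho\}.$$

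The inspectors are independent of these sets, and either $\theta=1$ or $\theta|C|\ge\ell$. By Chernoff bounds, w.h.p., $C$ has at least $\theta|C|/2$ inspectors of $x$. Likewise, each Far or Near set of size at most $|C|/8$ has fewer than $\theta|C|/4$. Inspectors at distance at most $8\ell$ agree, and those who agree are at distance at most $\rho$. For an inspector $i$ of $x$ in $C$, it follows that:

- **(A)** If $i$ raises an alarm, then $|\mathrm{Far}_x(i)|>|C|/8$.
- **(B)** If it does not, then $|\mathrm{Near}_x(i)|>|C|/8\ge g/8$. By Lemma 3(ii), every member of $\mathrm{Near}_x(i)$ is then within $\eta$ of $i$ in $L_1$ at $x$.

*Correctness.* Step 5 deletes no edge inside a type. Suppose that the radius-$2$ ball of $i$ lies in a kept cell $C$, and let $j$ be a neighbor of another type. Both types lie in $C$. Choose $x$ at which their distributions $p,p'$ satisfy $\|p-p'\|_1\ge50\eta$, and take an inspector of $x$ from each type.

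If neither inspector raises an alarm in $C$, they agree with a common inspector. Then (B) gives $\|p-p'\|_1\le2\eta$, a contradiction. So there is an alarm for $x$ in $C$.

Each of $p,p'$ is now within $2\eta$ of a published distribution. If its inspector raised an alarm, that inspector published one. Otherwise, w.h.p., one of the $\ell$ random members in Step 4 lies in the inspector's Near set, and (B) applies. Call these published distributions $f,f'$, and let $W=\{y:f_y>f'_y\}$. Then

$$p(W)-p'(W)\ge\tfrac12\|f-f'\|_1-2\eta\ge21\eta.$$

Step 5 therefore deletes the edge $ij$, and the set released for $i$ is exactly its type. If a type has at least $g$ tasks, any cell containing a member's radius-$2$ ball is kept, so that type is released.

*Load.* W.h.p., a task samples $\tilde O(\theta SA+1)$ pairs in Steps 1–3, each $\tilde O(\mu(g/h))$ times. Step 5 uses $\tilde O(SA/\Gamma^2)$ samples.

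For Step 4, fix a kept cell $C$ and $i\in C$. By (3), $\sum_x|\mathrm{Far}_x(i)|<h|C|$. By (A), the alarms of $i$ are confined to a set of fewer than $8h$ pairs, which is fixed before the inspectors are drawn. It inspects each with probability $\theta\le\ell/h$, so w.h.p. it raises $O(\ell)$ alarms in $C$.

The cell thus makes $O(\ell^2|C|)$ uniform requests, and w.h.p. each member receives $O(\ell^2)$. Summing over its cells, a task publishes $O(\ell^3)$ distributions at a cost of $\tilde O(S/\Gamma^2)$ samples. Since $\mu(g/h)\le2S/\Gamma^2$, its total is $\tilde O(SA\mu(g/h)/h+SA/\Gamma^2)$. □

We next remove the need to know $g$, and account for navigation.

**Theorem 3.** *There is a learner that, on every $h$-admissible instance and with probability at least $1-\delta$, releases only types and releases each type of size $g$ within*

$$\tilde O\big(DSA\,(m(g,h)+D^2)\big)\tag{4}$$

*time steps. Its computation is polynomial in $K,S,A,D,1/\Gamma$ and $\log(1/\delta)$.*

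*Proof.* In stage $j=0,1,\dots$, let $g_j$ be the least integer in $[h,K]$ with $m(g_j,h)\le2^jm(K,h)$. Run SHARED-TEST$(g_j)$ on the unreleased tasks. They form a union of types and hence an $h$-admissible instance.

Draw the teams and $X_0$ in advance. One run of Lemma 2 in each task collects all samples except those of Step 4, and a second run collects the rest. Allot each run its worst-case length. We use the first outcomes observed at each pair, up to its quota, so the samples are independent whatever route the task takes.

By Theorem 2, stage $j$ lasts $\tilde O(DSA(2^jm(K,h)+D^2))$ steps. A type of size $g$ is released no later than the first stage with $2^jm(K,h)\ge m(g,h)$. There are $O(\log 2K)$ stages, and summing their lengths gives (4). □

A released type can run any learner for identical tasks, such as Guo and Brunskill's CMBIE. Ignorance of the types then adds at most (4) mistakes per task. Under the conditions of Theorem 1, whenever $D^2\le m(g,h)\le1/(hD\epsilon^2)$, every $h$-sound learner can be forced to make that many mistakes, up to logarithms. For $h=1$ we can also determine the total cost.

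**Corollary 1.** *Fix $\gamma$, take $h=1$, and assume the conditions of Theorem 1. Let*

$$\Phi=\min\left\{\frac1{\epsilon^2},\ \frac1{g\epsilon^2}+\frac{S^{2/3}}{g^{1/3}\Gamma^{4/3}}+\frac{\sqrt S}{\Gamma^2}\right\}.$$

*Consider admissible instances with $N$ types of $g$ tasks. Every $1$-sound learner makes $\Omega(KSA\Phi)$ mistakes on one of them with probability at least $1/2$. Some $1$-sound learner makes $\tilde O(D^3KSA\Phi)$ mistakes on each of them with probability at least $1-\delta$.*

*Proof.* The lower bound is (1). For the upper bound, run the stages only while $2^jm(K,1)\le\epsilon^{-2}$, and then release every remaining task on its own. A type is left over only if $2m(g,1)>\epsilon^{-2}$.

For fixed $\gamma$, $\tilde O(\epsilon^{-2})$ independent samples of each pair suffice to compute, with probability $1-\delta/(2K)$, a deterministic policy that is $\epsilon$-optimal at every state (Kearns and Singh 1999). Each released set divides these samples among its members, collects them by Lemma 2, and follows the policy thereafter. It then makes no more mistakes. Take $\delta\le1/4$ and divide the remaining failure probability among the subroutines. □

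We now examine the speedup over a single task, for which $\Phi=\epsilon^{-2}$. When $D$ is polylogarithmic, the best possible speedup is, up to logarithms,

$$\max\left\{1,\ \min\left\{g,\ \ g^{1/3}\frac{\Gamma^{4/3}}{S^{2/3}\epsilon^2},\ \ \frac{\Gamma^2}{\sqrt S\,\epsilon^2}\right\}\right\}.$$

So in the worst case sharing begins to help at $\Gamma\approx S^{1/4}\epsilon$, rather than at $\Gamma\approx\epsilon$. For constant $\Gamma$ and $\epsilon^{-2}=S^{3/4}$, the speedup is linear until $g=S^{1/8}$. It grows as a cube root until $g=S^{1/2}$, and then stays at $S^{1/4}$.

A promise removes the $\sqrt S$ floor. We have $m(g,h)=O(\Gamma^{-2})$, the sample size that Guo and Brunskill assign to clustering, exactly when $h=\Omega(\sqrt S)$ and $h^2g=\Omega(S^2\Gamma^2)$.

## Conclusion and Future Work

We have bounded the cost of unknown types from both sides, in terms of the number of copies that exist and the number that are promised. Without a promise, a linear speedup is available only over a limited range of $g$.

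Three questions remain. We do not know whether the additive $D^3SA$ in (4) is necessary. For $h>1$, the total cost is not determined when $1/(h\epsilon^2)<Dm(g,h)$, where checking rewards directly may be cheaper than identifying types. Finally, Corollary 1 does not give the exact dependence on $D$ or $\gamma$.

## Appendix

### Testing with Unequal Samples

*Proof of Lemma 1.* We use the standard construction with heavy and light symbols. Put $\sigma=S/2$, $n=200n_0$, $M=un$ and $\beta=400\Gamma$. Considering each term of $\mu(u)$ in turn shows that

$$\xi:=n^2\beta^4\min\{M,\sigma\}/\sigma^2=O(c_1^2)$$

for $c_1\le1$. Choose $c_1$ small, and then $\Gamma_0$ so that $\beta\le1$ and $n_0\ge1$.

Group the symbols into $\sigma/2$ couples. Each couple is independently heavy with probability $\alpha$, where $\alpha=M/\sigma$ if $M\le\sigma/200$ and $\alpha=0$ otherwise. Define measures $\tilde p,\tilde q$ as follows. On a heavy couple both are $(1/M,1/M)$. On a light couple, $\tilde p=(1/\sigma,1/\sigma)$ and $\tilde q=((1\pm\beta)/\sigma,(1\mp\beta)/\sigma)$, with an independent random sign.

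The measures have the same mass $Z\ge1$, and $\mathbb EZ\le2$. Let $p,q$ be their normalizations. With probability at least $0.98$, $Z\le200$ and at least half the couples are light. In that case $\|p-q\|_1\ge\Gamma$. Let $p^0=p$, and let $(p^1,q^1)$ be $(p,q)$ conditioned on this event.

First omit the conditioning, and observe Poisson counts with means $M\tilde p$ and either $n\tilde p$ or $n\tilde q$. The couples are independent. The four counts $z$ of a couple have law $P_i=\alpha H+(1-\alpha)L_i$ under hypothesis $i$, where $H$ and $L_i$ are the heavy and light laws. The Poisson generating function gives

$$\chi^2(L_1\|L_0)=\cosh(2n\beta^2/\sigma)-1\le4n^2\beta^4/\sigma^2.$$

Also, $L_1(z)=L_0(z)$ unless the second sample has at least two points in the couple. For such $z$ and $\alpha>0$, comparing Poisson probabilities gives $L_0(z)\le e^4\alpha^2H(z)\le e^4\alpha P_0(z)$. For either choice of $\alpha$, therefore,

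$$\chi^2(P_1\|P_0)\le200\min\{1,M/\sigma\}\,\chi^2(L_1\|L_0).$$

Over all couples the $\chi^2$ divergence is at most $e^{400\xi}-1$. For small $c_1$, the total variation distance is thus at most $0.01$.

To obtain samples of fixed size, order each Poisson sample randomly and truncate it. By Chebyshev's inequality, each of the four samples involved is too short with probability at most $0.01$. Conditioning costs another $0.02$, so the total distance is at most $0.07$. □

### Collecting Samples

*Proof of Lemma 2.* Call a state *open* if one of its actions has an unmet quota, and *closed* otherwise. Start with $Q=0$, and write $V(s)=\min\{D,\min_aQ(s,a)\}$. Let

$$b=\lceil8D^2\ln(10DSA(L+SA)/\delta)\rceil.$$

At an open state, take an action with an unmet quota. At a closed state, take an action minimizing $Q$, and record the current value of $V$ at the next state. Whenever a pair completes a batch of $b$ records with mean $\bar v$, set $Q(s,a)\leftarrow\max\{Q(s,a),\bar v+1/2\}$.

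By Azuma's inequality, $\bar v$ exceeds the average conditional mean of its records by more than $1/2$ with probability at most $e^{-b/(8D^2)}$. With probability at least $1-\delta$, this happens in none of the first $10D(L+SA)$ batches of any pair. These batches cover the first $3DL+9bDSA+1$ steps, to which we restrict attention.

While some quota is unmet, let $J_t(s)\le D$ be the least expected time to reach a state that is open at time $t$. It is nondecreasing in $t$, and $J_t(s)=\min_a[1+T(\cdot|s,a)\cdot J_t]$ at closed states. At open states $Q_t=0$. Induction on the updates gives

$$Q_t(s,a)\le1+T(\cdot|s,a)\cdot J_t,\qquad V_t(s)=\min_aQ_t(s,a)\le J_t(s).$$

Consider any initial segment of steps that begin with an unmet quota, and put $\Delta_t=V_t(s_{t+1})-V_t(s_t)$. Each $V(s)$ starts at $0$ and rises by at most $D$ in total. Telescoping gives $\sum_t\Delta_t\ge-SD$.

During a completed batch, $V_t(s_t)$ equals the old $Q$-value of its pair. The batch therefore contributes

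$$b(\bar v-Q_{\rm old})\le b(Q_{\rm new}-Q_{\rm old})-b/2.$$

Each $Q$-value rises by at most $D+1$ in total. At most $L+bSA$ steps lie outside completed batches, and each contributes at most $D$. If $t_1$ steps lie in completed batches, then

$$-SD\le bSA(D+1)-t_1/2+D(L+bSA).$$

The segment thus has length at most $t_1+L+bSA\le3DL+9bDSA$. □

### A Metric Built from Unidentified Copies

*Proof of Lemma 3.* Let $n=\lceil C_1\ell^6\mu(g/h)\rceil$ for a large constant $C_1$, and let $\lambda=32/n$. For a vector $\nu$ of counts, define $\langle v,v'\rangle_\nu=\sum_yv_yv'_y/(1+\nu_y)$. By Cauchy–Schwarz,

$$\|v\|_1^2\le(2S+\|\nu\|_1)\|v\|_\nu^2.\tag{5}$$

Define the pseudometric

$$d_\nu(p,q)=\left\|\frac{p}{\sqrt{\lambda(\lambda+\|p\|_\nu)}}-\frac{q}{\sqrt{\lambda(\lambda+\|q\|_\nu)}}\right\|_\nu.$$

Let $a\ge a'$ be the two norms $\|p\|_\nu,\|q\|_\nu$ in decreasing order. Put $\Delta=\|p-q\|_\nu$ and $z=\Delta/\sqrt{\lambda(\lambda+a)}$. The triangle inequality gives

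$$|d_\nu-z|\le\frac{a'}{\sqrt\lambda}\left(\frac1{\sqrt{\lambda+a'}}-\frac1{\sqrt{\lambda+a}}\right)\le\frac{a-a'}{2\sqrt{\lambda(\lambda+a)}}\le\frac z2.\tag{6}$$

Set $\kappa=400\rho^2\lambda$. If $d_\nu(p,q)\le10\rho$, then (6) gives $\Delta^2\le\kappa(\kappa+\|p\|_\nu+\Delta)$. Hence

$$\|p-q\|_\nu\le2\kappa+\sqrt{\kappa\|p\|_\nu}\le3\kappa+\tfrac14\|p\|_\nu.\tag{7}$$

*Estimation.* We use a standard collision statistic. Let $U,U'$ be independent copies of the difference between the empirical distributions of $n$ samples from $p$ and $n$ from $q$. Then $Y=\langle U,U'\rangle_\nu$ has mean $\Delta^2$, and $\mathrm{Cov}(U)\preceq\mathrm{diag}(p+q)/n$. With $\tau^2=\|p+q\|_\nu/n$,

$$\mathrm{Var}\,Y\le\frac2n\sum_y\frac{(p_y-q_y)^2(p_y+q_y)}{(1+\nu_y)^2}+\frac1{n^2}\sum_y\frac{(p_y+q_y)^2}{(1+\nu_y)^2}\le2\Delta^2\tau^2+\tau^4.$$

With probability at least $3/4$, $|Y-\Delta^2|\le3\Delta\tau+2\tau^2$. Treating $\Delta\ge2\tau$ and $\Delta<2\tau$ separately, this implies

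$$\left|\sqrt{\max\{Y,0\}}-\Delta\right|\le4\tau\le\sqrt{\lambda a}.$$

The median $\hat\Delta$ of $\ell$ repetitions has this accuracy w.h.p. The same calculation with one distribution replaced by zero estimates each norm. The larger estimate $\hat a$ satisfies $|\hat a-a|\le\sqrt{\lambda a}\le(\lambda+a)/2$.

Thus $\hat d_\nu=\hat\Delta/\sqrt{\lambda(\lambda+\hat a)}$ lies between $\sqrt{2/3}\,(z-1)$ and $\sqrt2\,(z+1)$. By (6), $\hat d_\nu\le3d_\nu+2$ and $d_\nu\le3\hat d_\nu+2$.

*Construction.* Put $b=\min\{n,S\}$, $r=\min\{\lceil\theta g/16\rceil,\lceil S/n\rceil\}$ and $M=rb$. Then

$$\min\{S,\ ng/(16h)\}\le M\le2S.$$

Draw a team of *anchors*, and set $\nu_{i,0}=0$ for each anchor $i$. In each round $t=0,\dots,\ell-1$, draw a fresh team of *helpers* and do the following for every anchor $i$:

1. Using fresh samples, estimate its $d_{\nu_{i,t}}$-distance to every helper.
2. Select the $r$ helpers with the smallest estimates, or all helpers if there are fewer.
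3. Obtain $\nu_{i,t+1}$ by adding to $\nu_{i,t}$ the counts of $\ell b$ further fresh samples from each selected helper.

Within a round, the same samples serve all comparisons and all anchors. So each team member supplies $\tilde O(n)$ samples. Output $d=\max_{i,\,t\le\ell}d_{\nu_{i,t}}$. Taking the maximum of the corresponding estimates proves (i).

*Property (ii).* The following hold w.h.p. Every distribution belongs to some anchor. For each $i$ and $t<\ell$, if the set $\{j:d_{\nu_{i,t}}(p_i,p_j)\le\rho\}$ has at least $g/8$ members, it contains at least $r$ helpers of round $t$. This follows from a Chernoff bound, because the set is fixed before that team is drawn.

Next, suppose that $r$ helpers are selected, and let $\bar q$ be their average distribution. Split their samples into $\ell$ batches, each with $b$ samples per helper. In one batch, the count $Y_y$ of symbol $y$ is a sum of independent Bernoulli variables with mean $M\bar q_y$. So for $\bar q_y>0$,

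$$\mathbb E\frac1{1+Y_y}=\int_0^1\mathbb E\,w^{Y_y}\,dw\le\int_0^1e^{-M\bar q_y(1-w)}\,dw\le\frac1{M\bar q_y}.$$

Therefore $\mathbb E\sum_y\bar q_y^2/(1+Y_y)\le1/M$. Adding counts only decreases the norm. By Markov's inequality applied to each batch, $\|\bar q\|^2_{\nu_{i,t+1}}\le2/M$ except with probability $2^{-\ell}$.

Now let $p=p_k$ satisfy the hypothesis of (ii). Choose an anchor $i$ with distribution $p$, and write $\nu_t=\nu_{i,t}$. Since $d_{\nu_t}\le d$, every round has at least $r$ helpers within $d_{\nu_t}$-distance $\rho$ of $p$. Every selected helper is therefore within $3(3\rho+2)+2\le10\rho$. By (7) and convexity,

$$\|p\|_{\nu_{t+1}}\le\|p-\bar q\|_{\nu_t}+\|\bar q\|_{\nu_{t+1}}\le\tfrac14\|p\|_{\nu_t}+3\kappa+\sqrt{2/M}.$$

Since $\|p\|_{\nu_0}\le1$ and $4^{-\ell}\le M^{-1/2}$, we get $\|p\|_{\nu_\ell}=O(\kappa+M^{-1/2})$. Also $\|\nu_\ell\|_1\le2\ell^2S$. For any $q$ with $d(p,q)\le\rho$, inequalities (5) and (7) now give

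$$\|p-q\|_1^2=O(\ell^2S)\left(\kappa^2+\frac{\kappa}{\sqrt M}\right)=O(\ell^6)\left(\frac S{n^2}+\frac{\sqrt S}{n}+\frac{S\sqrt{h/g}}{n^{3/2}}\right).$$

For large $C_1$, this is at most $\eta^2$. □
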